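# Cycle-Consistency Bases with Worst-Case Optimal Condition Number and Total Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Maps on the edges of a graph can be optimized jointly by penalizing their failure to compose to the identity along selected cycles. Guibas, Huang and Liang proposed to select and weight these cycles so as to reduce the condition number of an associated quadratic problem. This paper determines what cycle selection can achieve in the worst case. For every connected simple graph with $n$ vertices and $m$ edges, a deterministic polynomial-time algorithm finds a cycle-consistency basis with $O(m)$ cycles, total length $O(m\log n)$ and condition number $O(\log n/\mu)$. Here $\mu$ compares the Laplacian of the observed edges with that of the graph. No weighting has condition number below $1/\mu$, and on some graphs neither logarithm can be removed. When opposite maps are constrained to be inverses, we prove that for every fixed $\delta>0$ there exists a basis with condition number $O_\delta(1/\mu)$ and total length $O_\delta(m^{1+\delta})$.

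## 1 Introduction

Cycle-consistency lets maps with training data supervise maps without it. If the maps have no matrix representation, the constraint must be imposed one cycle at a time, and only a few cycles can be afforded. Guibas, Huang and Liang [7] ask for a cycle set that is *complete* (it forces consistency on all cycles), *concise* (it has few and short cycles) and *stable* (the resulting objective is well conditioned).

Their method collects the fundamental cycles of breadth-first trees, weights them by semidefinite programming, and samples from them independently. Its guarantee has two parts. Theorem 4.2 of [7] bounds the outcome of the semidefinite program by a geometric score of the candidate cycles. Theorem 4.3 of [7] bounds the sampling error by $O(\log n)$ standard deviations. These results leave open how small a condition number can be guaranteed on an arbitrary graph, and how long the cycles must be to reach it.

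We answer both questions up to constant factors. One weighted cycle set of total length $O(m\log n)$ is complete and comes within $O(\log n)$ of the best condition number of any weighting of any cycles. It does so for all connected spanning sets of observed edges at once (Theorem 4.1). Our bounds on length and condition number are both attained on suitable graphs (Theorem 5.1). New candidate cycles are necessary: on some instances every weighting of the candidates of [7] has condition number $\Omega(n)$, while ours has $O(\log n)$ (Proposition 5).

The candidates come from a random walk. We compare its expected flow given two endpoints with its expected flow given the midpoint as well. Over dyadic time scales, the differences decompose the energy of every circulation exactly. Their squared lengths, summed over all scales, are bounded by a single entropy.

If opposite maps share their parameters, signs can cancel along a cycle. For this model we prove that a condition number within a constant factor of the optimum is compatible with total length $O_\delta(m^{1+\delta})$ (Theorem 4.2). This last result is an existence theorem.

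## 2 Related Works

**Sparse cycle bases.** Rizzi [21] constructed weakly fundamental cycle bases of total length $O(m\log n)$. Knauer [12] proved that some basis uses each edge $O(\log n)$ times, and Long, Pettie and Saranurak [14] made this algorithmic. These results concern linear independence and give no lower bound on singular values. We use Rizzi's basis for completeness. As in [14], we pass from weighted to uniform bounds by multiplicative weights [2].

**Electrical flows.** Kirchhoff's theorem expresses the projection onto the cycle space as a positive combination of outer products of signed cycle vectors (cf. Kenyon [11]). Together with [4], this gives linearly many well-conditioned cycles in the shared-parameter model. It gives no useful bound on their lengths, and it does not control the $0/1$ indicator vectors used in [7].

The closest earlier tool is the localization theorem of Schild, Rao and Srivastava [22], sharpened by Gurel-Gurevich, Nachmias and Sachdeva [8]. The sharp version says that the entrywise absolute value of this projection has norm $O(\log n)$. Using the columns of the projection in our construction would therefore give $\log^2 n$ in Theorem 4.1. The random-walk decomposition reaches the optimal $\log n$. We borrow from this line of work the idea of bounding flow length by entropy dissipation.

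**Spectral sparsification.** Batson, Spielman and Srivastava [4] already remove the logarithmic loss of independent sampling. To control total length as well, we use repeated Kadison–Singer halving, a known technique [20, 6]. It rests on [17, 13] and was made algorithmic in [5].

## 3 Cycle-Consistency Bases

This section fixes the terminology. All proofs appear in the supplemental material after the references.

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $n$ vertices and $m\ge n$ edges. (A tree needs only the 2-cycles defined below.) Each edge gives two opposite *arcs*. A *cycle* is directed and repeats no vertex. We allow the 2-cycles $(i\,j\,i)$ and call all other cycles *proper*. The *total length* of a cycle set $\mathcal C$ is $\sum_{c\in\mathcal C}|c|$. Logarithms are natural unless marked, and implicit constants are absolute unless subscripted.

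**Definition 1** *A map graph assigns a domain $\mathcal D_i$ to each vertex and a bijection $f_{ij}:\mathcal D_i\to\mathcal D_j$ to each arc, with $f_{ji}=f_{ij}^{-1}$. It is consistent on a cycle if the maps along that cycle compose to the identity.*

**Definition 2** *A cycle set is a cycle-consistency basis if every map graph that is consistent on its members is consistent on all cycles.*

As in [7], a basis need not be minimal. A list of $m-n+1$ proper cycles is *weakly fundamental* if each contains an edge that lies on no earlier one. Such a list with total length $O(m\log n)$ can be computed in deterministic polynomial time ([21]; see [10, Theorem 4.4]).

**Proposition 1** *A cycle set that contains a weakly fundamental list is a cycle-consistency basis.*

**Remark 1** In [7], bases are defined through a combinatorial rule designed to ensure Definition 2, and are certified by including the fundamental cycles of a spanning tree. Our constructions can include those cycles too. A tree of average stretch $\sigma$ adds $O(m\sigma)$ to the total length and affects the other bounds only by constants. One may take $\sigma=O(\log n\log\log n)$ by [1], or $\sigma=O(\log n)$ by the recent preprint [9].

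## 4 Cycle-Consistency Basis Optimization

Section 4.1 states the guarantees, and Section 4.2 describes the construction.

### 4.1 Bounds on the Condition Number

Let $\mathcal E_0\subseteq\mathcal E$ be the observed edges, with $(\mathcal V,\mathcal E_0)$ connected. Let $D$ be the coordinate projection onto their arcs, and let $v_c\in\{0,1\}^{2m}$ indicate the arcs of a cycle $c$. Following [7, Eq. (5) and Def. 6], the condition number of a weighted cycle set is

$$\kappa(H)=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)},\qquad H=D+\sum_{c\in\mathcal C}w_cv_cv_c^T .$$

We allow arbitrary positive weights, without the side constraints of the semidefinite program in [7].

**Remark 2** The matrix $H$ describes translation synchronization exactly. It also describes the least-squares objective for matrix maps at a noiseless orthogonal solution $O_jO_i^T$. Substitute $X_{ij}=O_j(I+Y_{ij})O_i^T$. To first order, each cycle residual is an orthogonal conjugate of $\sum_{(i,j)\in c}Y_{ij}$, so the Hessian is $2H\otimes I$.

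In $H$, opposite arcs carry separate variables. In the *tied* model they carry one variable with opposite signs. Orient the edges arbitrarily, and let $z_c\in\{0,\pm1\}^{\mathcal E}$ be the signed vector of a proper cycle. With $D$ now acting on $\mathbb R^{\mathcal E}$, put

$$H^{\rm tied}=D+N(w),\qquad N(w)=\sum_cw_cz_cz_c^T .$$

A *gradient* has the form $(\nabla\phi)_{ij}=\phi_j-\phi_i$. Let $\Pi$ and $P$ be the projections onto the orthogonal complements of the gradients in $\mathbb R^{2m}$ and $\mathbb R^{\mathcal E}$, respectively. The range of $P$ is the space of *circulations*, which is spanned by the $z_c$. Define

$$\mu=\min_{\phi\ \text{nonconstant}}\ \frac{\sum_{ij\in\mathcal E_0}(\phi_i-\phi_j)^2}{\sum_{ij\in\mathcal E}(\phi_i-\phi_j)^2}\in(0,1].$$

**Proposition 2** *Every weighted cycle set has $\kappa(H)\ge1/\mu$. If $\Pi\preceq\sum_cw_cv_cv_c^T\preceq\Lambda\Pi$, then $\frac\mu2I\preceq H\preceq(\Lambda+1)I$. Both statements also hold for $H^{\rm tied}$, with $z_c$ and $P$ in place of $v_c$ and $\Pi$.*

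Our main result is the following.

**Theorem 4.1** *Given $\mathcal G$, a deterministic polynomial-time algorithm computes a weighted cycle-consistency basis $\mathcal C$, containing all 2-cycles, such that*

$$|\mathcal C|=O(m),\qquad \sum_{c\in\mathcal C}|c|=O(m\log n),\qquad \Pi\preceq\sum_{c\in\mathcal C}w_cv_cv_c^T\preceq O(\log n)\,\Pi .$$

*In particular, $\kappa(H)=O(\log n/\mu)$ for every connected spanning $\mathcal E_0$.*

In the tied model, slightly longer cycles remove the logarithm from the condition number.

**Theorem 4.2** *For every $\mathcal G$ and $\delta\in(0,1]$ there exists a weighted cycle-consistency basis of $O(m-n+1)$ proper cycles, with total length $O(\delta^{-10}m^{1+\delta})$, such that*

$$P\preceq N(w)\preceq O(\delta^{-3})\,P .$$

*In particular, $\kappa(H^{\rm tied})=O(\delta^{-3}/\mu)$ for every connected spanning $\mathcal E_0$.*

We do not know whether $\kappa(H^{\rm tied})=O(1/\mu)$ is always attainable with total length $O(m\log n)$.

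### 4.2 Algorithm for Basis Construction

The algorithm of Theorem 4.1 keeps the three stages of [7] and implements each one differently.

**Candidate generation.** Give the edges lengths $\ell_e$, and write $\ell(c)=\sum_{e\in c}\ell_e$. We form the random-walk circulations described in the introduction on a subdivision of $\mathcal G$, and split them into cycles.

**Proposition 3** *Let $\ell_e$ be positive integers and $M=\sum_e\ell_e^2$. In deterministic time polynomial in $M$ one can compute weighted proper cycles with*

$$N(w)\succeq P,\qquad \sum_cw_c\,\ell(c)^2\le448\,M\log M .$$

**Weight optimization.** We call Proposition 3 repeatedly, lengthen the overloaded edges after each call, and average the results. Write $U(w)=\sum_cw_c|z_c||z_c|^T$, with entrywise absolute values.

**Proposition 4** *In deterministic polynomial time one can compute weighted proper cycles with $N(w)\succeq P$ and $\|U(w)\|=O(\log n)$.*

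**Deterministic sampling.** We thin the candidates by repeated halving, and finally add Rizzi's list with small weights. The halving step gives the following counterpart of [7, Theorem 4.3]. It is a routine consequence of [5].

**Theorem 4.3** *Let $Q=\sum_iw_iq_iq_i^T$ have rank $r$, with $w_i>0$ and $q_i\ne0$. Put $\tau_i=w_iq_i^TQ^+q_i$, and let $\lambda_i>0$ be costs. For every $\varepsilon\in(0,1)$ there are an index set $S$ and positive weights $\overline w_i$ with*

$$(1-\varepsilon)Q\preceq\sum_{i\in S}\overline w_iq_iq_i^T\preceq(1+\varepsilon)Q,\qquad |S|=O(r/\varepsilon^2),\qquad \sum_{i\in S}\lambda_i=O\Big(\varepsilon^{-2}\sum_i\tau_i\lambda_i\Big).$$

*For rational input they can be found in deterministic polynomial time.*

## 5 Evaluation on Hard Instances

We evaluate the guarantees analytically on two families of graphs.

### 5.1 Graphs Built from Expanders of Large Girth

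The first family shows that Theorem 4.1 is tight jointly in $n$ and $\mu$, for $1/\mu$ up to order $\sqrt n$.

**Theorem 5.1** *For infinitely many $n_0$ and every integer $1\le s\le n_0$, there is an instance $(\mathcal G,\mathcal E_0)$ with $n,m=\Theta(sn_0)$ and $\mu=\Theta(1/s)$ on which every weighted cycle set has $\kappa(H)=\Omega(\log n/\mu)$. For $s=1$, every cycle-consistency basis of this instance has $\Omega(m)$ cycles and total length $\Omega(m\log n)$.*

### 5.2 Comparison with Breadth-First Candidates

The second family shows that better weighting or sampling of the candidates of [7] cannot give Theorem 4.1.

**Proposition 5** *For every $s\ge1$ there is an instance with $n=6s+1$ and $\mu\ge1/6$ on which every weighting of the 2-cycles and the fundamental cycles of breadth-first trees has $\kappa(H)\ge(n-1)/18$.*

# Supplemental Material

## A Proofs of Propositions 1 and 2

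**Proof of Proposition 1.** Let $e_i$ be an edge of the $i$-th cycle $c_i$ that lies on no earlier cycle. The matrix $(z_{c_i}(e_j))$ is triangular and nonsingular. So the $z_{c_i}$ form a basis of the circulations, and no nonzero circulation vanishes on all the $e_i$. The other $n-1$ edges therefore form a spanning tree.

Identify all domains along this tree, so that tree edges carry the identity. The cycle $c_i$ consists of $e_i$, tree edges, and edges $e_j$ with $j<i$. By induction, consistency on the list forces every $e_i$ to carry the identity. ∎

**Proof of Proposition 2.** The same argument applies in both models. We have $\lambda_{\max}(H)\ge\|D\|=1$. Gradients are orthogonal to all cycle vectors, so $\lambda_{\min}(H)\le\mu$.

Put $A=I-D$ and $B=I-\Pi$. The definition of $\mu$ gives $\|AB\|\le\sqrt{1-\mu}$. The matrix $A+B=[A\ B][A\ B]^T$ has the same norm as $\begin{pmatrix}A&AB\\BA&B\end{pmatrix}$, which is at most $1+\|AB\|$. Hence

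$$H\succeq D+\Pi=2I-A-B\succeq(1-\sqrt{1-\mu})I\succeq\tfrac\mu2I.$$

The upper bound is immediate. ∎

## B Proof of Proposition 3

**The subdivided graph.** Replace each edge $e$ by a path of $\ell_e$ *links*, each oriented like $e$ and of conductance $\ell_e$. The resulting graph $\widehat{\mathcal G}$ has total conductance $M$ and at most $M$ vertices. Write $d(u,v)$ for its graph distance. We identify the circulations of $\widehat{\mathcal G}$ with those of $\mathcal G$, but always compute $\|\cdot\|_1$ over links. Thus $\|z_c\|_1=\ell(c)$.

By repeatedly removing a cycle directed along the flow, we can write any circulation as a sum of at most $m$ terms

$$z=\sum_c\alpha_cz_c,\qquad \alpha_c>0,\qquad \sum_c\alpha_c\ell(c)=\|z\|_1. \tag{1}$$

Let $x=(x_e)_{e\in\mathcal E}$ take values in a Euclidean space, with $\|x\|^2=\sum_e\|x_e\|^2$. For a vector $f$ on links, put

$$x(f)=\sum_e\ \sum_{g\text{ a link of }e}f_g\,x_e/\ell_e .$$

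For a circulation this is $x(z)=\sum_ez_ex_e$.

**The walk.** At step $s$, choose a link $g_s$ incident to $X_{s-1}$ with probability proportional to conductance, and let $X_s$ be a uniform endpoint of $g_s$. Start in the stationary distribution $\pi$. The sequence $X_0,g_1,X_1,\dots$ is then reversible, and $g_s$ equals a given link of $e$ with probability $\ell_e/M$. Given $g_s$, the past and the future are independent, and both $X_{s-1}$ and $X_s$ are uniform endpoints.

Let $\xi_s$ be the signed indicator of the link crossed at step $s$, or zero if the walk stays put. For pairs of positive probability define

$$f_t(u,v)=\mathbb E[\xi_1+\dots+\xi_t\mid X_0=u,\ X_t=v],\qquad F_t^2=\mathbb E\|f_t(X_0,X_t)\|_1^2 .$$

Then $f_t(u,v)$ is a unit flow from $u$ to $v$, so $d(u,v)\le\|f_t(u,v)\|_1\le t$. Reversibility gives $f_t(v,u)=-f_t(u,v)$.

**Lemma 1** *We have $\sum_{t=1,2,4,\dots}F_t^2/t\le14\log M$, and $F_t\le6M^{5/2}$ for all $t$.*

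*Proof.* Let $I_s=I(X_0;X_s)$ denote mutual information, and put $\Delta_s=I_{s-1}-I_s\ge0$. Then $\sum_s\Delta_s\le I_0\le\log M$.

Fix $s\le t$. Let $\sigma=1$ if $X_{s-1}$ is the tail of $g_s$, and $\sigma=-1$ otherwise. Let $\sigma'=1$ if $X_s$ is the head, and $\sigma'=-1$ otherwise. Then $\xi_s=\frac12(\sigma+\sigma')\mathbf 1_{g_s}$. By conditional independence,

$$\mathbb E[\xi_s\mid g_s,X_0,X_t]=\tfrac12(\theta+\theta')\mathbf 1_{g_s},\qquad \theta=\mathbb E[\sigma\mid g_s,X_0],\quad\theta'=\mathbb E[\sigma'\mid g_s,X_t].$$

Since $\sigma$ is uniform given $g_s$, Pinsker's inequality gives

$$\mathbb E\theta^2\le2I(\sigma;X_0\mid g_s)=2\big(I(X_0;X_{s-1},g_s)-I(X_0;g_s)\big)\le2\Delta_s .$$

The last step uses the Markov chain $X_0\to X_{s-1}\to g_s\to X_s$: the first information equals $I_{s-1}$, and the second is at least $I_s$. By time reversal, $\mathbb E\theta'^2\le2\Delta_{t+1-s}$.

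The inequalities of Jensen and Minkowski now give $F_t\le\sum_{s\le t}\sqrt{2\Delta_s}$. By Cauchy–Schwarz and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$,

$$F_t^2/t\le4\sum_{s\le t}\sqrt{s/t}\,\Delta_s .$$

For fixed $s$, the sum of $\sqrt{s/t}$ over dyadic $t\ge s$ is at most $2+\sqrt2$. This proves the first claim.

The Dirichlet form of the walk is at least $\frac1{4M}\sum_g(\nabla\phi)_g^2\ge(\max\phi-\min\phi)^2/(4M^2)$. The walk is lazy, so its nontrivial eigenvalues lie in $[0,1-\gamma]$, where $\gamma=1/(4M^2)$. Bounding relative entropy by the $\chi^2$ divergence gives $I_s\le M(1-\gamma)^{2s}$. Since $\Delta_s\le I_{s-1}$, we get $F_t\le\sqrt{2M}/\gamma\le6M^{5/2}$. ∎

**Lemma 2** *Suppose every coordinate of $x$ is a circulation of $\mathcal G$. For positive integers $t,K$ put*

$$V_t=\frac1t\,\mathbb E\|x(f_t(X_0,X_t))\|^2,\qquad Y=\sum_{i=1}^Kx\big(f_t(X_{(i-1)t},X_{it})\big).$$

*Then $V_1=\|x\|^2/(2M)$, $\ \mathbb E[Y\mid X_0,X_{Kt}]=x(f_{Kt}(X_0,X_{Kt}))$, and*

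$$V_t-V_{Kt}=\frac1{Kt}\,\mathbb E\big\|Y-\mathbb E[Y\mid X_0,X_{Kt}]\big\|^2. \tag{2}$$

*Proof.* A step crosses some link of $e$ with probability $\ell_e^2/(2M)$, and then contributes $\pm x_e/\ell_e$. As $f_1(X_0,X_1)=\xi_1$, this gives $V_1$.

The mean of $x(\xi_s)$ given $X_{s-1}=u$ is proportional to $\sum\pm\ell_e\cdot x_e/\ell_e$, summed over the links at $u$. This vanishes because $x$ is a circulation. So the summands of $Y$ are martingale differences, and $\mathbb E\|Y\|^2=KtV_t$.

By the Markov property, $\sum_if_t(X_{(i-1)t},X_{it})$ is the conditional mean of $\xi_1+\dots+\xi_{Kt}$ given $X_0,X_t,\dots,X_{Kt}$. The tower property gives the second claim, and Pythagoras' theorem gives (2). ∎

**Completing the proof.** Consider the random circulation

$$\zeta_t=f_t(X_0,X_t)+f_t(X_t,X_{2t})-f_{2t}(X_0,X_{2t}).$$

Jensen's inequality gives $F_{2t}\le2F_t$, so $\mathbb E\|\zeta_t\|_1^2\le16F_t^2$.

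Let $T$ be the least power of two with $T\ge144M^6$. For a real circulation $x$, Lemma 1 gives $V_T\le\|x\|^2F_T^2/T\le\|x\|^2/(4M)$. Summing (2) with $K=2$ over dyadic $t<T$ therefore yields

$$\frac{\|x\|^2}{4M}\le\sum_{t}\frac{\mathbb E\,x(\zeta_t)^2}{2t}.$$

Viewing $\zeta_t$ in $\mathbb R^{\mathcal E}$, we conclude that

$$P\preceq\sum_{t=1,2,4,\dots,T/2}\frac{2M}t\,\mathbb E\,\zeta_t\zeta_t^T, \tag{3}$$

since both sides annihilate gradients.

For a circulation decomposed as in (1), Cauchy–Schwarz gives

$$zz^T\preceq\sum_c\frac{\|z\|_1\alpha_c}{\ell(c)}\,z_cz_c^T.$$

These coefficients $w_c$ satisfy $\sum_cw_c\ell(c)^2=\|z\|_1^2$. Apply this to every value of every $\zeta_t$ in (3). We obtain $N(w)\succeq P$ and

$$\sum_cw_c\ell(c)^2\le32M\sum_tF_t^2/t\le448\,M\log M.$$

Each $\zeta_t$ takes at most $M^3$ values. These values and their probabilities are computed from the first $T$ powers of the transition matrix. They are rational numbers of polynomial bit length, so the construction is deterministic and polynomial in $M$. ∎

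## C Proofs of Proposition 4 and Theorems 4.3 and 4.1

**Proof of Proposition 4.** Fix an integer $\Lambda=O(\log n)$ with $\Lambda\ge1792\log(4m)$. Given a probability vector $y$ on $\mathcal E$, set $\ell_e=\lfloor\sqrt{my_e}\rfloor+1$. Then $\ell_e^2\ge my_e$ and $M\le4m$. Take $w$ from Proposition 3 and define the loads

$$a_e=\sum_{c\ni e}w_c\ell(c)/\ell_e .$$

The inequality $(\sum_{e\in c}t_e)^2\le\ell(c)\sum_{e\in c}t_e^2/\ell_e$ shows that $U(w)\preceq\operatorname{diag}(a)$. Moreover $\sum_ea_e\ell_e^2=\sum_cw_c\ell(c)^2\le\Lambda m$. Hence $\sum_ey_ea_e\le\Lambda$, and $a_e\le\Lambda m$ for all $e$.

Run $R=\lceil m\log m\rceil$ rounds. In round $i$, take $y_e$ proportional to $\prod_{j<i}(1+a_e^{(j)}/(\Lambda m))$. The sum of these products starts at $m$ and grows by a factor at most $1+1/m$ per round. Since $1+u\ge2^u$ on $[0,1]$, every edge satisfies

$$\frac{\log2}{\Lambda m}\sum_{j\le R}a_e^{(j)}\le\log m+\frac Rm\le\frac{2R}m .$$

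So each average load is at most $3\Lambda$. The average of the $R$ weightings has $N(w)\succeq P$ and $U(w)\preceq3\Lambda I$. ∎

**Proof of Theorem 4.3.** We use the following result. For symmetric matrices $B_i$ of rank at most one, there are signs $\sigma_i$ with

$$\Big\|\sum_i\sigma_iB_i\Big\|\le13\Big\|\sum_iB_i^2\Big\|^{1/2}.$$

Existence is due to [13]. For rational input, the signs can be found in deterministic polynomial time [5, Theorem 1.1].

Symmetric Gaussian elimination, followed by scaling with powers of two, gives a matrix $R$ with $I_r\preceq RQR^T\preceq4I_r$. It is rational if the input is. Put $A_i=w_iRq_iq_i^TR^T$, so that $\operatorname{tr}A_i\le4\tau_i$. Let $\tau=(\varepsilon/300)^2$. Let $k_i$ be the largest nonnegative integer with $2^{k_i}\tau_i\le\tau$, or zero if there is none. In both cases $2^{-k_i}\le2\tau_i/\tau$.

Perform stages $k=\max_ik_i,\dots,1$. At stage $k$, the surviving indices with $k_i\ge k$ are *active*. Their current matrices $2^{k_i-k}A_i$ have trace at most $4\tau2^{-k}$. Sign these matrices as above, double those with a plus sign, and delete the others.

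While the current sum has norm at most $5$, stage $k$ changes it by at most $13\sqrt{20\tau}\,2^{-k/2}$. These bounds add up to less than $\varepsilon$. By induction the norm stays below $5$, and the total change is at most $\varepsilon$. Since $RQR^T\succeq I_r$ and $R$ is injective on the range of $Q$, the spectral claim follows.

Put $\lambda_i'=1/r+\lambda_i/\sum_j\tau_j\lambda_j$. Before stage $k$, consider the sum of $\lambda_i'2^{-\min(k_i,k)}$ over the survivors. Initially it is at most $4/\tau$, because $\sum_i\tau_i=r$. At each stage we may negate all signs, and one of the two choices does not increase this sum. Making that choice gives $\sum_{i\in S}\lambda'_i\le4/\tau$, which implies both remaining claims. ∎

**Proof of Theorem 4.1.** Take $w$ from Proposition 4. Give each of its cycles, and also its reverse, the weight $w_c$. Give each 2-cycle the weight $1/2$. Let $Q=\sum_cw_cv_cv_c^T$, summed over this family.

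Use the orthogonal coordinates in which the two arcs of $e$ carry $(y_e\pm x_e)/\sqrt2$. The quadratic form of $Q$ becomes

$$\|y\|^2+y^TU(w)y+x^TN(w)x,$$

and that of $\Pi$ becomes $\|y\|^2+x^TPx$. Since $|z_c^Tx|\le|z_c|^T|x|$, we have $\|N(w)\|\le\|U(w)\|$. Thus $\Pi\preceq Q\preceq O(\log n)\Pi$.

It follows that $\tau_c=w_cv_c^TQ^+v_c\le w_c|c|$, and so

$$\sum_c\tau_c|c|\le\sum_cw_c|c|^2=\mathbf 1^TQ\mathbf 1=O(m\log n).$$

Apply Theorem 4.3 with costs $|c|$ and $\varepsilon=1/2$, and double the resulting weights. This gives $O(m)$ cycles of total length $O(m\log n)$ whose matrix lies between $\Pi$ and $O(\log n)\Pi$.

Finally, add all 2-cycles with weight $1/2$. Add Rizzi's list, weighting each cycle by the reciprocal of the list's total length. Each addition increases the matrix by at most $\Pi$. Propositions 1 and 2 finish the proof. ∎

## D Proof of Theorem 4.2

Below, $C$ denotes an absolute constant that may change from line to line.

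### D.1 Reduction to a dual statement

Let $k=\lceil20/\delta\rceil$ and $\eta=c_0k^{-2}m^{-10/k}(\log m)^{-5}$, where $c_0\in(0,1)$ is a sufficiently small absolute constant.

**Lemma 3** *Let $x,b$ be Euclidean-valued functions on $\mathcal E$. Suppose that the coordinates of $x$ are circulations, that $\|b\|^2=m$, and that*

$$\|x(z_c)\|^2\le\|b(z_c)\|^2+\eta|c|^2\quad\text{for every proper cycle }c. \tag{4}$$

*Then $\|x\|^2\le Ck^3m$.*

We first deduce the theorem. Minimize $m\lambda+\eta\sum_cw_c|c|^2$ subject to $w\ge0$, $N(w)\preceq\lambda I$, and $N(w)\succeq P$ on the space of circulations. This semidefinite program is strictly feasible and has compact sublevel sets.

Its dual maximizes $\operatorname{tr}\Gamma$ over $\Gamma,\Gamma'\succeq0$ with $\Gamma=P\Gamma P$, $\operatorname{tr}\Gamma'=m$, and $z_c^T\Gamma z_c\le z_c^T\Gamma'z_c+\eta|c|^2$ for all $c$. Writing $\Gamma,\Gamma'$ as Gram matrices of $x,b$, Lemma 3 bounds the optimum by $Ck^3m$. So some $w$ satisfies

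$$P\preceq N(w)\preceq Ck^3P,\qquad\sum_cw_c|c|^2\le Ck^3m/\eta=O(\delta^{-10}m^{1+\delta}).$$

The last step uses $\log m\le(10/\delta)m^{\delta/10}$.

As in the proof of Theorem 4.1, $\tau_c\le w_c|c|$. Apply Theorem 4.3 with rank $m-n+1$, costs $|c|$ and $\varepsilon=1/2$. Double the weights and add Rizzi's list as before. This proves Theorem 4.2, given Lemma 3.

To prove the lemma, set $\ell_e=\lceil\|b_e\|\rceil+1$ and adopt the notation of Section B. Then $m\le M\le9m$. By (4), $\|x(z_c)\|\le\ell(c)$. Together with (1), this gives

$$\|x(z)\|\le\|z\|_1\ \text{ for circulations }z,\qquad\|b(f)\|\le\|f\|_1\ \text{ for all }f. \tag{5}$$

### D.2 Three tools

The first tool is the random-shift clustering of [19], with Pareto shifts in place of exponential ones. The argument for (ii) follows [18].

**Lemma 4** *Let $\alpha\ge1$, $r>0$ and $J=(4M)^{1/\alpha}$. There is a finitely supported random partition of the vertices of $\widehat{\mathcal G}$ into clusters, each with a number $\rho\in[r/J,r]$ and a rooted spanning tree of depth at most $\rho$, with the following properties. Put $\operatorname{len}(g)=1+\rho+\rho'$ if the link $g$ joins distinct clusters with numbers $\rho,\rho'$, and $\operatorname{len}(g)=0$ otherwise.*

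*(i) $\mathbb E\operatorname{len}(g)\le10\alpha$ for every link $g$.*

*(ii) Every path with at most $q$ links meets at most $\lceil\log_24M\rceil(1+4\alpha Jq/r)$ clusters.*

*Proof.* Put $r_0=r/J$. Draw independent shifts with $\Pr[\rho_v>y]=(r_0/y)^\alpha$ for $y\ge r_0$. Their density $p$ satisfies

$$yp(y)\le\alpha\Pr[\rho_v>y],\qquad p(y)\le(\alpha/r_0)\Pr[\rho_v>y].$$

Assign $u$ to the vertex $v$ with the highest score $\rho_v-d(u,v)$. Almost surely there are no ties. Every vertex on a shortest path from $v$ to $u$ is then also assigned to $v$, and $d(u,v)\le\rho_v$. This gives the trees, and the cluster of $v$ receives the number $\rho_v$.

Fix a link $uu'$ and a vertex $v$, and condition on the other shifts. There is a threshold $\theta$ such that $u$ joins $v$ exactly when $\rho_v>\theta$. If $\rho_v>\theta+2$, then $u'$ joins $v$ too. Conditionally, therefore,

$$\mathbb E[\rho_v;\ u\text{ joins }v\text{ and }u'\text{ does not}]\le\int_\theta^{\theta+2}yp(y)\,dy\le2\alpha\Pr[u\text{ joins }v].$$

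Summing over $v$ and over both endpoints gives $\mathbb E\operatorname{len}(g)\le1+4\alpha\le5\alpha$.

Put $s=r_0/(4\alpha)$ and $j=\lceil\log_24M\rceil$. If more than $j$ clusters meet the ball of radius $s$ around $u$, then the top $j+1$ scores at $u$ lie within $2s$ of each other. Condition on which $j$ vertices have the top scores, and on all other shifts. These $j$ shifts are independent, each conditioned to exceed a threshold. Each lies within $2s$ of its threshold with probability at most $2s\alpha/r_0=1/2$. So the event has probability at most $2^{-j}\le1/(4M)$.

Also $\Pr[\max_v\rho_v>r]\le MJ^{-\alpha}=1/4$. Thus, with probability at least $1/2$, all shifts are at most $r$ and every ball of radius $s$ meets at most $j$ clusters. Conditioning on this event gives (i). It also gives (ii), since $1+q/s$ such balls cover the path. By Carathéodory's theorem, a finitely supported distribution has the same values $\mathbb E\operatorname{len}(g)$. ∎

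The second tool is the spanning-tree identity mentioned in Section 2, together with a length estimate.

**Lemma 5** *Consider a connected loopless multigraph with conductances $A_e>0$ and a root $o$. There are weights $w_c\ge0$ on its undirected cycles, including pairs of parallel edges, such that for every Euclidean-valued $y$,*

$$\sum_cw_c\|y(z_c)\|^2=\min_\phi\sum_eA_e\|y_e-(\nabla\phi)_e\|^2 .$$

*Moreover $\sum_cw_c|c|^2\le\sum_eA_e+\sum_e\theta_e^2/A_e$ for every flow $\theta$ that sends the weighted degree $\deg_A(v)$ from each $v\ne o$ to $o$.*

*Proof.* Draw a spanning tree $\mathcal T$ with probability proportional to $\prod_{e\in\mathcal T}A_e$. We use two classical facts [16, Chapter 4]. The mean of the tree path between two vertices is the unit electrical flow between them. That path is distributed as the loop-erased random walk between them.

For $e\in c$, put $w_c=A_e\Pr[e\notin\mathcal T\text{ and }c\subseteq\mathcal T+e]$. This is the total weight of the connected spanning subgraphs whose only cycle is $c$, divided by the total weight of the trees. So it does not depend on $e$.

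Let $A=\operatorname{diag}(A_e)$ and $\mathcal L=\nabla^TA\nabla$. Column $e$ of $\sum_cw_cz_cz_c^T$ is $A_e$ times the mean of $\mathbf 1_e$ minus the tree path between the ends of $e$. By the first fact,

$$\sum_cw_cz_cz_c^T=A-A\nabla\mathcal L^+\nabla^TA .$$

The quadratic form on the right is the stated minimum.

Next, $\sum_cw_c|c|^2=\sum_e\sum_{c\ni e}w_c|c|\le\sum_eA_e+\sum_v\deg_A(v)\,\mathbb E\,d_{\mathcal T}(v,o)$. By the second fact, $\mathbb E\,d_{\mathcal T}(v,o)$ is at most the expected hitting time $(\mathcal L_o^{-1}\deg_A)(v)$, where $\mathcal L_o$ omits the row and column of $o$. Finally, $\deg_A^T\mathcal L_o^{-1}\deg_A$ is the least energy of a flow with the given sources, by Thomson's principle. ∎

The third tool is a form of Ball's Markov type inequality [3].

**Lemma 6** *Let $(Z_i)$ be a finite stationary reversible chain, and let $h(u,v)=-h(v,u)$ be Euclidean-valued. Then*

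$$\mathbb E\Big\|\sum_{i=1}^Kh(Z_{i-1},Z_i)\Big\|^2\le2K\,\mathbb E\|h(Z_0,Z_1)\|^2.$$

*Proof.* Write $h=h_0+\nabla\phi$, with $h_0$ orthogonal to all gradients under the law of $(Z_0,Z_1)$. Antisymmetry gives $\mathbb E[h_0(Z_0,Z_1)\mid Z_0]=0$, so the sum of the $h_0$ terms has second moment $K\mathbb E\|h_0\|^2$. The gradient terms sum to $\phi(Z_K)-\phi(Z_0)$. Its second moment is at most $K\mathbb E\|\nabla\phi\|^2$, since $1-\lambda^K\le K(1-\lambda)$ for each eigenvalue $\lambda\in[-1,1]$. Now use $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$. ∎

### D.3 Potentials on a set of small diameter

From now on, $J=(4M)^{1/k}$.

**Lemma 7** *Let $r\ge1$, and let $S$ be a vertex set with pairwise distances at most $R$. Put $L=\lceil\log_24M\rceil(1+8kJR/r)$, and assume $189\,\eta L^2J^4\le1$. Let $\nu$ be a nonnegative measure on $S\times S$, with a unit flow $f(u,v)$ from $u$ to $v$ for each pair in its support. Then some function $\psi$ on $S$ satisfies*

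$$\sum_{u,v}\nu(u,v)\big\|x(f(u,v))-\psi(v)+\psi(u)\big\|^2\le Ck^2\sum_{u,v}\nu(u,v)\big(\|f(u,v)\|_1^2+r^2\big).$$

*Proof.* Choose shortest paths $\gamma_{uv}$, and put

$$\omega_g=\sum_{u,v:\ g\in\gamma_{uv}}\nu(u,v)\,d(u,v),\qquad\Omega=\sum_g\omega_g=\sum_{u,v}\nu(u,v)\,d(u,v)^2 .$$

**A network of clusters.** Take the partition of Lemma 4 with $\alpha=k$. Let $[u]$ be the cluster of $u$, and let $p_u$ be the unit flow along the tree from its root to $u$. Form the multigraph whose nodes are the clusters and whose edges are the *cut* links, those joining distinct clusters.

For a cut link $g$ from $u$ to $u'$, put $\pi_g=p_u+\mathbf 1_g-p_{u'}$, $\ y_g=x(\pi_g)$ and $y'_g=b(\pi_g)$. Then

$$\|y'_g\|\le\|\pi_g\|_1\le\operatorname{len}(g),\qquad r/J\le\operatorname{len}(g)\le3r .$$

A cycle $c$ of the multigraph visits each cluster at most once. Hence $\sum_{g\in c}\pm\pi_g$ is the signed vector of a proper cycle with at most $3r|c|$ links. By (4),

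$$\|y(z_c)\|^2\le\|y'(z_c)\|^2+9\eta r^2|c|^2. \tag{6}$$

Give each cut link the conductance $A_g=\omega_g/\operatorname{len}(g)$, and put $W=\sum_gA_g\operatorname{len}(g)^2$. Then $\mathbb EW\le10k\Omega$ and $\sum_gA_g\le J^2W/r^2$.

**Connecting to a root.** Fix a vertex of $S$, and let $o$ be its cluster. Each node $a$ with $\deg_A(a)>0$ contains a vertex within distance $2R$ of the fixed vertex. By Lemma 4(ii), $a$ is joined to $o$ by a path of at most $L$ cut links. Put $\beta=1/(LJ^2)$, and add conductance $\beta\deg_A(a)$ to each link of this path. The total added conductances $A^+$ satisfy

$$\sum_gA_g^+\le2J^{-2}\sum_gA_g\le2W/r^2 .$$

Consequently $\sum_g(A_g+A_g^+)\|y_g'\|^2\le19W$.

Along the path of $a$, send to $o$ both $\deg_A(a)$ and all the degree that this path has added to its nodes. This amounts to at most $(1+2\beta L)\deg_A(a)\le3\deg_A(a)$. The combined flow has $|\theta_g|\le3A_g^+/\beta$. Its energy is therefore at most $9\beta^{-2}\sum_gA_g^+\le18L^2J^2\sum_gA_g$.

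The links with $A_g+A_g^+>0$ form a connected multigraph with root $o$. Lemma 5 gives weights on its cycles with $\sum_cw_c|c|^2\le21L^2J^4W/r^2$. Sum (6) with these weights, and apply the identity of Lemma 5 to both $y$ and $y'$. We obtain a potential $\phi$, taken to be zero on unused clusters, whose residual $\epsilon=y-\nabla\phi$ satisfies

$$\sum_gA_g\|\epsilon_g\|^2\le19W+189\,\eta L^2J^4W\le20W. \tag{7}$$

**Averaging over partitions.** Define $\psi(u)=\mathbb E[\phi([u])+x(p_u)]$. For a pair $(u,v)$, let $\sum'$ run over the cut links of $\gamma_{uv}$, with signs given by the direction of travel. The vector $z=f(u,v)+p_u-p_v-\sum'\pm\pi_g$ is a circulation, and

$$x(f(u,v))-\psi(v)+\psi(u)=\mathbb E\,x(z)+\mathbb E\,{\textstyle\sum'}\pm\epsilon_g .$$

By (5) and Lemma 4(i), the first term has norm at most $\|f(u,v)\|_1+2r+10k\,d(u,v)$. By Cauchy–Schwarz, the squared norm of the second is at most

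$$10k\,d(u,v)\ \mathbb E\,{\textstyle\sum'}\,\|\epsilon_g\|^2/\operatorname{len}(g).$$

Summed against $\nu$, this equals $10k\,\mathbb E\sum_gA_g\|\epsilon_g\|^2$, which is at most $2000k^2\Omega$ by (7). Since $d(u,v)\le\|f(u,v)\|_1$, the lemma follows. ∎

### D.4 Summing over time scales

Let $K\ge2$ be the least power of two with $K\ge M^{1/k}$.

**Lemma 8** *For every integer $1\le t\le M^3$, we have $V_t-V_{Kt}\le Ck^2(1+F_t^2/t)$.*

*Proof.* Put

$$r=\sqrt t,\qquad R_0=\sqrt{2t\log(16MK^2t)},\qquad R=56K^2R_0\log(4M).$$

Then $R/r=O(K^2\log^{3/2}M)$. In Lemma 7 we thus have $L^2J^4=O(k^2J^6K^4\log^5M)=O(k^2m^{10/k}\log^5m)$. So its hypothesis holds when $c_0$ is small enough.

Apply Lemma 4 with $\alpha=\log(4M)$ and radius $R/2$. This gives a random partition into *pieces* of diameter at most $R$. Each link is cut with probability at most $28\log(4M)/R=1/(2K^2R_0)$.

For each outcome, apply Lemma 7 in every piece $S$. Use the flows $f_t$, and let $\nu$ be the law of $(X_0,X_t)$ restricted to $S\times S$. Put $h(u,v)=x(f_t(u,v))-\psi(v)+\psi(u)$ if $u,v$ share a piece, and $h(u,v)=0$ otherwise. Then $h$ is antisymmetric and $\mathbb E\|h(X_0,X_t)\|^2\le Ck^2(F_t^2+t)$.

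Independently of the partition, take two copies of the walk of $Kt$ steps that share their endpoints and are conditionally independent given them. Let $Y,Y'$ be their sums from Lemma 2. By (2),

$$2Kt(V_t-V_{Kt})=\mathbb E\|Y-Y'\|^2.$$

The two walks contain $2K$ blocks of $t$ steps. Let $\Xi$ be the sum of the norms $\|f_t\|_1$ over these blocks. Since $Y-Y'$ is the value of $x$ on a circulation, (5) gives $\|Y-Y'\|\le\Xi$. Also $\Xi\le2Kt$ and $\mathbb E\,\Xi^2\le4K^2F_t^2$. Three events cover all outcomes.

1. *All block endpoints lie in one piece.* The potentials cancel, so $Y-Y'$ is the difference of the two sums of $h$. By Lemma 6, this event contributes at most $CKk^2(F_t^2+t)$.

2. *Every block has displacement at most $R_0$, but the endpoints of some block lie in different pieces.* Given the walks, this has probability at most $2KR_0/(2K^2R_0)=1/K$. It contributes at most $4KF_t^2$.

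3. *Some block has displacement above $R_0$.* The Varopoulos–Carne bound for reversible chains [16, Chapter 13] states that $\Pr[X_t=v\mid X_0=u]\le2\sqrt{\pi(v)/\pi(u)}\,e^{-d(u,v)^2/(2t)}$. Hence this event has probability at most $2K\cdot2Me^{-R_0^2/(2t)}=1/(4Kt)$. It contributes at most $Kt$.

Add the three contributions and divide by $2Kt$. ∎

**Proof of Lemma 3.** Proposition 3 and (5) give the preliminary bound $\|x\|^2\le448M\log M$. A shortest path $\gamma$ from $u$ to $v$ has $\|x(\gamma)\|\le\sum_e\|x_e\|\le\sqrt M\|x\|$. By (5), $\|x(f_t(u,v))\|\le\|x(\gamma)\|+2\|f_t(u,v)\|_1$. Therefore

$$V_t\le C(1+F_t^2/t)\qquad\text{for }t>M^3. \tag{8}$$

The dyadic times split into $\log_2K$ progressions $t_j=t_0K^j$, with $t_0\in\{1,2,4,\dots,K/2\}$. By Lemma 1, one of them has

$$\sum_jF_{t_j}^2/t_j\le14\log M/\log_2K\le14k.$$

Let $q\le3k+1$ be the first index with $t_q>M^3$. Since $t_0$ divides $K$, (2) gives $V_K\le V_{t_0}$. So

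$$V_1\le(V_1-V_K)+\sum_{j<q}(V_{t_j}-V_{t_{j+1}})+V_{t_q}.$$

By Lemma 8, (8) and $F_1\le1$, the right side is at most $Ck^2(q+3+14k)=O(k^3)$. Hence $\|x\|^2=2MV_1\le Ck^3m$. ∎

## E Proofs for Section 5

**Proof of Theorem 5.1.** By [15], for infinitely many $n_0$ there is a simple 14-regular graph on $n_0$ vertices with girth $g=\Omega(\log n_0)$ and second largest adjacency eigenvalue at most $2\sqrt{13}$. Take a maximal matching $\mathcal M$ in this base graph, so that $|\mathcal M|\ge7n_0/27$.

Replace each $uv\in\mathcal M$ by an edge $uu'$ and $s$ paths $u'y_iv$, where $u',y_1,\dots,y_s$ are new vertices. Observe all edges except the $y_iv$. Then $n,m=\Theta(sn_0)$ and $g=\Omega(\log n)$.

*The value of $\mu$.* The Laplacian of $\mathcal M$ has norm at most $2$. The Laplacian of the unmatched base edges has second smallest eigenvalue at least $12-2\sqrt{13}>4$. So $\sum_{uv\in\mathcal M}(\phi_u-\phi_v)^2$ is at most the energy on the unmatched edges. Also

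$$(\phi_{y_i}-\phi_v)^2\le3\big[(\phi_{y_i}-\phi_{u'})^2+(\phi_{u'}-\phi_u)^2+(\phi_u-\phi_v)^2\big].$$

Summing gives $\mu\ge1/(3s+1)$. The indicator of one set $\{u',y_1,\dots,y_s\}$ gives $\mu\le1/(s+1)$.

*The condition number.* Fix $uv\in\mathcal M$. Let $x$ equal $1$ on the arcs $(y_i,v)$, $-1$ on their reverses, and $0$ elsewhere. Then $Dx=0$ and $\|x\|^2=2s$. By flow conservation, $v_c^Tx=\pm1$ if $c$ is proper and uses $uu'$, and $v_c^Tx=0$ otherwise. So the proper cycles through $uu'$ have total weight at least $2s\lambda_{\min}(H)$.

Let $y$ indicate both arcs of all unmatched base edges and of all edges $uu'$, so that $\|y\|^2=14n_0$. A proper cycle through $j\ge1$ of the edges $uu'$ traces a cycle of the base graph. Hence $v_c^Ty\ge\max(g,j)$ and $(v_c^Ty)^2\ge gj$. Therefore

$$14n_0\,\lambda_{\max}(H)\ge y^THy\ge g\,|\mathcal M|\cdot2s\,\lambda_{\min}(H),$$

and $\kappa(H)\ge gs/27=\Omega(\log n/\mu)$.

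*The length.* The signed vectors of a cycle-consistency basis span all circulations. Otherwise, translating by a nonzero circulation orthogonal to them would violate Definition 2. For $s=1$, the graph is a subdivision of the base graph. So a basis has at least $m-n+1=6n_0+1$ proper cycles, each of length at least $g$. ∎

**Proof of Proposition 5.** Arrange six sets $S_1,\dots,S_6$ of $s$ vertices in a ring, and join consecutive sets completely. Add a vertex $o$ adjacent to all others. Observe every edge except those between $S_6$ and $S_1$.

Route each unobserved edge along a uniformly random five-edge path through $S_2,\dots,S_5$. Each observed ring edge has expected load $1$. By Cauchy–Schwarz, the unobserved energy of any $\phi$ is at most five times its observed energy, so $\mu\ge1/6$.

The graph has diameter $2$, so every candidate cycle has at most five edges. Let $x$ equal $1$ on the arcs from $S_6$ to $S_1$, $-1$ on their reverses, and $0$ elsewhere. Then $Dx=0$ and $\|x\|^2=2s^2$.

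A candidate avoiding $o$ is too short to wind around the ring, so $v_c^Tx=0$. A candidate through $o$ contains a ring path of at most three edges, so $|v_c^Tx|\le1$. It also uses one of the $6s$ arcs leaving $o$. The diagonal entry of $H$ at each such arc is at most $\lambda_{\max}(H)$. Hence

$$2s^2\lambda_{\min}(H)\le x^THx\le\sum_{c\ni o}w_c\le6s\,\lambda_{\max}(H),$$

which gives $\kappa(H)\ge s/3=(n-1)/18$. ∎
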